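\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The additive approximability of resource leveling with a common deadline and a fixed number of resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the resource leveling problem in which $n$ independent non-preemptive jobs have a common deadline, and the total usage of $k$ renewable resources above given limits is to be minimized. The optimum can be zero, so polynomial time algorithms must allow an additive error. For every fixed $k$ we determine the exponent of the smallest achievable error, measured in units of the largest requirement times the largest processing time. For unit time jobs on any number of identical machines we achieve error $O(n^{1-1/k}\log^4 n)$. For arbitrary processing times and no limit on the number of machines we achieve $O(n^{1-1/(k+1)}\log^4 n)$. Unless $P=NP$, the first exponent cannot be decreased for any $k\geq 2$, and the second cannot be decreased for any $k\geq 1$, even on instances with optimum zero and polynomially bounded numbers.
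\end{abstract}

\section{Introduction}\label{sec:intro}
Resource leveling is a basic problem of project scheduling, see \citet{NZ}. Jobs occupy renewable resources while they run, and all of them must be finished by a deadline. Each resource has a regular capacity, which may be exceeded at a cost, for instance by overtime or by renting equipment. The goal is to time the jobs so that the total excess is as small as possible.

It is NP-hard to decide whether the excess can be avoided altogether, so no approximation ratio can be guaranteed. \citet{GK} therefore add a positive {\em shift\/} to the objective function. They treat one resource and unit time jobs, a problem they prove equivalent to late work minimization on parallel machines. They show that shifting by a constant fraction of the total requirement admits a polynomial time approximation scheme (PTAS), while shifting by a constant does not. Their work leads to three questions.
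\begin{enumerate}[i)]
\item How large a shift is really needed? If the requirements are of comparable size, then the shift used by their scheme grows linearly with the number of jobs.
\item What happens with several resources, which is the usual setting in project scheduling?
\item What happens if the processing times are arbitrary? Then the equivalence with late work is lost.
\end{enumerate}

In this paper we answer these questions together. The required shift is governed by a threshold exponent, which we determine for every fixed number of resources. It turns out that allowing arbitrary processing times has the same effect on this exponent as adding one more resource.

\subsection{Problem formulations and terminology}
There are $n\geq 2$ jobs, $m$ identical machines, $k$ resources with limit vector $L\in\mathbb{Z}_{\geq0}^k$, and an integer deadline $C$. Job $j$ has an integer processing time $1\leq p_j\leq C$ and a requirement vector $a_j\in\mathbb{Z}^k_{\geq 0}$. A {\em schedule\/} $S$ gives each job an integer starting time $t_j\in[0,C-p_j]$, and job $j$ runs during $[t_j,t_j+p_j)$. At most $m$ jobs may run at any time, which is no restriction if $m\geq n$. Let $r(t)$ be the sum of the vectors of the jobs running at time $t$. We minimize the {\em overload\/}
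\[
\tilde Y(S):=\int_0^C f(r(t)-L)\,dt,\qquad\text{where } f(x):=\sum_{\rho=1}^k\max\{0,x_\rho\}.
\]
We denote this problem by $P||\tilde Y_k$, and its special case with unit time jobs by $P|p_j=1|\tilde Y_k$. In the latter we assume $mC\geq n$, and we call the intervals $[t,t+1)$, $t=0,\ldots,C-1$, {\em periods}.

Let $OPT$ be the minimum overload, $a_{\max}$ the largest coordinate of any $a_j$, $p_{\max}$ the largest processing time, and $p_{sum}$ the total processing time. An algorithm has {\em error\/} $E$ if it returns a schedule with $\tilde Y(S)\leq OPT+E$. The usage below the limits and the overload add up to a constant, so the same error applies to the maximization of the former.

Throughout, $k$ is fixed. Hidden constants and the exponents of running times may depend on it. We write $\|\cdot\|$ for the maximum norm. The function $f$ is subadditive, positively homogeneous and linear on each closed orthant, and $|f(x)-f(x')|\leq k\|x-x'\|$. In particular, inserting or moving job $j$ increases the overload by at most $k a_{\max}p_j$.

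\subsection{Previous work}
We first recall the results on resource leveling and late work, and then those on additive approximation.

\citet{DK} give complexity results and an exact method for resource leveling on dedicated machines. The schemes of \citet{GK} cover $P|p_j=1|\tilde Y_1$ with a shifted objective, and its maximization version. For the related early work problem, \citet{Li} gives faster schemes, and \citet{PSS} analyze the LPT rule and online algorithms by means of the configuration LP. Jobs that need one unit of a single resource are studied by \citet{BBCE,BBCE2}, who obtain exact algorithms, approximation algorithms for the usage below the limit, and hardness results. With a fixed number of resources and unit time jobs, the peak usage has a PTAS \citep{CK}. We know of no published result that determines the additive error for the total overload with several resources, or with arbitrary processing times.

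\citet{BRVW} develop additive approximation schemes for the makespan and related objectives. Bin packing can be solved with $O(\log OPT)$ extra bins \citep{HR}, and a constant number of extra bins has recently been ruled out unless $P=NP$ \citep{OAI,DA}. For makespan minimization with one resource whose limit must not be exceeded, \citet{JMR} find a schedule of length $(1+\varepsilon)OPT+O(p_{\max}\log(1/\varepsilon)/\varepsilon)$ in time polynomial in the input size and $1/\varepsilon$.

\subsection{Results of the paper}
We begin with the lower bounds, which are proved in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:hard}
For every $k\geq1$ and $\delta>0$ there is a constant $s$ such that the following problems are NP-hard, for each fixed $m\geq s$ as well as for $m=n$.
\begin{enumerate}[(a)]
\item For $k\geq 2$, distinguish the instances of $P|p_j=1|\tilde Y_k$ with $OPT=0$ from those with $OPT>a_{\max}\,n^{1-1/k-\delta}$.
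\item Distinguish the instances of $P||\tilde Y_k$ with $OPT=0$ from those with $OPT>a_{\max}\,p_{\max}\,n^{1-1/(k+1)-\delta}$.
\end{enumerate}
This holds even if all numbers are bounded by a polynomial in $n$, and $p_{sum}=sC$.
\end{theorem}

In Section~\ref{sec:unit} we match the first exponent by a deterministic algorithm. The number of machines is part of the input.

\begin{theorem}\label{thm:unit}
For every fixed $k\geq1$, there is a polynomial time algorithm for $P|p_j=1|\tilde Y_k$ with error $O(a_{\max}\,n^{1-1/k}\log^4 n)$.
\end{theorem}

In Section~\ref{sec:gen} we match the second exponent. Some assumption on the machines is needed here, because it is NP-hard to decide whether arbitrary jobs can meet the deadline on $m$ machines.

\begin{theorem}\label{thm:gen}
For every fixed $k\geq1$, there is a polynomial time algorithm for the instances of $P||\tilde Y_k$ with $m\geq n$ whose error is $O(a_{\max}\,p_{\max}\,n^{1-1/(k+1)}\log^4 n)$. If $m<n$ and $p_{sum}\leq mC/2$, then the same error can be achieved in time polynomial in the input size and $C$.
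\end{theorem}

Together, these theorems locate the threshold for the shift.

\begin{corollary}\label{cor:shift}
Let $\theta^*:=1-1/k$ for $P|p_j=1|\tilde Y_k$, and let $\theta^*:=1-1/(k+1)$ for $P||\tilde Y_k$ with $m\geq n$. The minimization of $a_{\max}\,p_{\max}\,n^{\theta}+\tilde Y$ has a PTAS if $\theta>\theta^*$. If $0\leq\theta<\theta^*$, then it has no constant factor approximation algorithm unless $P=NP$.
\end{corollary}

The reduction also shows that the exponent of $1/\varepsilon$ in the additive term of \citet{JMR} is the best possible.

\begin{corollary}\label{cor:makespan}
Let $\gamma<1$. Unless $P=NP$, makespan minimization on identical machines with one resource constraint has no algorithm that runs in time polynomial in the input size and $1/\varepsilon$, and guarantees makespan $(1+\varepsilon)OPT+O(p_{\max}\,\varepsilon^{-\gamma})$.
\end{corollary}

We close this section with the main ideas and their origins. Part (a) of Theorem~\ref{thm:hard} uses many copies of a hard instance. The copies are kept apart by the convexity argument of \citet{Beh}, which is a known tool in reductions between number problems, see e.g.~\citet{ABHS}. For part (b) we cut each unit time job into many short ones, and we must prevent a schedule from profiting by this. A code in the style of \citet{RS}, written into the requirements, forces many jobs to be replaced at the same moment. The lengths of the short jobs are chosen so that such moments are rare.

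The algorithm rounds a configuration LP by a discrepancy argument, as \citet{EPR} and \citet{HR} do for bin packing. The difficulty is that a configuration may hold many jobs. We halve configurations recursively in a balanced way, as \citet{JR} do with solutions of integer programs, so that each variable involves only three vectors. (For bin packing, a reduction to three items per bin is given by \citet{DA}.) Only the configurations close to some resource limit need this treatment, and their parts lie in thin slabs. The small volume of these slabs keeps the exponent at $1-1/k$. Arbitrary processing times are reduced to unit ones by lining up similar jobs and cutting the line, which resembles the method of \citet{KR} for strip packing.

\section{Inapproximability of $P|p_j=1|\tilde Y_k$ and $P||\tilde Y_k$}\label{sec:hard}
In this section we prove Theorem~\ref{thm:hard}. We reduce from the following problem, which is NP-complete in the strong sense \citep{HWW}.

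\vskip 5pt
\noindent DISTINCT NUMERICAL MATCHING WITH TARGET SUMS: Given three disjoint sets $X_1,X_2,X_3$ of $v$ positive integers each. Question: can their union be partitioned into $v$ triples $(x_1,x_2,x_3)\in X_1\times X_2\times X_3$ with $x_1+x_2=x_3$?
\vskip 5pt

Let $U\geq v$ be the largest number of the instance. We may assume that $U$ is polynomially bounded, and that the sum of $X_1\cup X_2$ equals the sum of $X_3$.

\subsection{The requirement vectors}
Fix an integer $e\geq 10$, to be chosen according to $\delta$, and define the constants
\[
u:=18(ek+1),\qquad w:=u^2,\qquad D:=w(ek+1),\qquad s:=9D .
\]
They satisfy
\begin{equation}\label{eq:const}
uw=2s,\qquad u^2e/2<D,\qquad w\leq D .
\end{equation}
Let $R$ be a positive common multiple of the determinants of the Vandermonde matrices $(i^h)_{i\in E,\,0\leq h<e}$, where $E$ runs over the $e$-element subsets of $\{1,\ldots,s\}$. In this section hidden constants depend on $k$ and $e$ only. Let $q$ be the smallest multiple of $R$ which is at least $\max\{q_0,U^s\}$, where $q_0$ is a sufficiently large constant, and let
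\[
g:=q^w,\qquad C:=v\,g^{ek}.
\]
Thus $g$ is polynomially bounded, $R$ divides $g$, and $v\leq U\leq g^{1/s}$.

The numbers $1,\ldots,s$ are called {\em lanes}. They are divided into three {\em parts}, each consisting of $3D$ consecutive lanes. An {\em item\/} of part $\pi\in\{1,2,3\}$ is a pair $(y,x)$, where $x\in X_\pi$, and $y=(y^1,\ldots,y^k)$ with $y^\rho\in\{0,\ldots,g-1\}^e$. Each part has $C$ items. A {\em triple\/} consists of items $(y,x_1),(y,x_2),(y,x_3)$ of the three parts with a common $y$ and with $x_1+x_2=x_3$. If the answer is `yes', then there are $C$ disjoint triples. If it is `no', then there are at most $v-1$ disjoint triples for each $y$, hence at most $C(1-1/v)$ in total.

Since $C\leq g^{ek+1}=q^D$, we can give the items of each part distinct polynomials $\phi$ of degree less than $D$ with coefficients in $\{0,\ldots,q-1\}$. A {\em type\/} $(i,y,x)$ consists of a lane $i$ and an item $(y,x)$ of the part of $i$. Its {\em symbol\/} is the integer $z=\phi(i)=O(q)$, where $\phi$ is the polynomial of the item. Two distinct items of a part have the same symbol on fewer than $D$ lanes.

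A {\em test\/} is an integer valued function of the type. A multiset of types {\em passes\/} the test if the values add up to zero. Tests $\psi_1,\ldots,\psi_\ell$ with integer bounds $|\psi_b|\leq H_b$ can be {\em combined\/} into the test
\[
\psi:=\sum_{b=1}^{\ell}\psi_b\prod_{b'<b}(sH_{b'}+1),\qquad\text{for which}\quad |\psi|\leq\prod_{b=1}^\ell (sH_b+1).
\]
A multiset of $s$ types passes $\psi$ if and only if it passes every $\psi_b$. Indeed, if it passes $\psi$, then its sum for $\psi_1$ is divisible by $sH_1+1$ and has absolute value at most $sH_1$. So this sum is zero, and we can continue with $\psi_2$.

Let $\lambda_i:=(-1)^b\binom{3D-1}{b}$, where $b=(i-1)\bmod 3D$. Let $\mu_i:=1$ for $i<s$, and $\mu_s:=1-s$. We write $[\,\cdot\,]$ for the indicator of a condition. Let $\alpha$ be the combination of the following tests of the type $(i,y,x)$ with symbol $z$:
\begin{enumerate}
\item[(T1)] $s[i=i']-1$, for each lane $i'$;
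\item[(T2)] $\lambda_i\, i^h z$, for $0\leq h<w$.
\end{enumerate}
For $\rho=1,\ldots,k$, let $\beta_\rho$ be the combination of the following tests:
\begin{enumerate}
\item[(T3)] $\mu_i y^\rho_h$ for $1\leq h\leq e$, and $\mu_i\|y^\rho\|_2^2$;
\item[(T4)] $x\,([i=i']-[i=i'+1])$, for each two lanes $i',i'+1$ of the same part;
\item[(T5)] $x\,([i=1]+[i=3D+1]-[i=6D+1])$.
\end{enumerate}
Then $|\alpha|=O(q^w)=O(g)$ and $|\beta_\rho|=O(g^{e+2}U^{s})=O(g^{e+3})$. The requirement of a type from resource $\rho$, and the limit of this resource, are
\[
g^{e+6}+g^{e+4}\alpha+\beta_\rho\qquad\text{and}\qquad L_\rho:=s\,g^{e+6}.
\]
All requirements are positive and at most $2g^{e+6}$. The next claim is verified in the Appendix.

\begin{claim}\label{cl:types}
Let $r$ be the total requirement of a multiset of types.
\begin{enumerate}[(i)]
\item If $|r_1-L_1|<g^{e+4}/2$, then the multiset has exactly one type of each lane, and their symbols $z_1,\ldots,z_s$ satisfy $\sum_i\lambda_i i^hz_i=0$ for $0\leq h<w$.
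\item $r=L$ if and only if the multiset consists of the $s$ types of a triple.
\item The total requirement of all the types is $CL$.
\end{enumerate}
\end{claim}

In both reductions the deadline is $C$, and the jobs of each type have total processing time $1$. By (iii), the integral of $r(t)-L$ is then zero in any schedule $S$, so
\begin{equation}\label{eq:Delta}
\Delta:=\int_0^C\|r(t)-L\|_1\,dt=2\tilde Y(S).
\end{equation}

\subsection{Unit time jobs}
\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Take one unit time job of each type, so that $n=sC\leq g^{ek+1}$. If the answer is `yes', we put $C$ disjoint triples into the $C$ periods. This uses $s$ machines and has no overload.

Suppose the answer is `no'. By Claim~\ref{cl:types}(ii), the periods with $r(t)=L$ hold disjoint triples. Hence $r(t)\neq L$ in at least $C/v=g^{ek}$ periods. By (\ref{eq:Delta}),
\[
OPT\geq g^{ek}/2>a_{\max}\,g^{ek-e-7}\geq a_{\max}\,n^{(ek-e-7)/(ek+1)} .
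\]
The last exponent exceeds $1-1/k-\delta$ if $e$ is large enough.
\end{proof}

\subsection{Arbitrary processing times}
For each type of lane $i$ we now take $\nu_i$ jobs of length $1/\nu_i$, where
\[
\nu_i:=\sum_{h=0}^{e-1}i^hg^h .
\]
Note that $g^{e-1}\leq\nu_i=O(g^{e-1})$ and $\nu_i\equiv1\pmod R$. Multiplying all times by $\prod_i\nu_i$ gives polynomially bounded integer data, and it does not change $\tilde Y/p_{\max}$. We keep the unscaled times in the proofs.

\begin{lemma}\label{lem:sound}
If the jobs can be given real starting times such that $\int_0^C\|r(t)-L\|_1\,dt\leq C/g^2$, then the answer is `yes'.
\end{lemma}

Fix such starting times. A time $t\in[0,C)$ is {\em exact\/} if $r(t)=L$, and it is {\em rough\/} if $|r_1(t)-L_1|\geq g^{e+4}/2$. The inexact times have measure at most $C/g^2$, and the rough times have measure at most $2C/g^{e+6}$. At an exact time, the running jobs belong to a triple. We need two claims. The first says that $e$ lanes cannot return to a common phase in much less than one time unit.

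\begin{claim}\label{cl:sync}
Let $\tau$ be a real number. Suppose that for $e$ distinct lanes $i$ there are integers $N_i\geq 1$ with $|N_i-\nu_i\tau|\leq 2\nu_i/g^{e+1}$. Then $\tau\geq1-1/g$.
\end{claim}
\begin{proof}
For these lanes, $\nu_i\tau$ is within $O(g^{-2})$ of an integer. By Cramer's rule, each $Rg^h$ with $0\leq h<e$ is a combination of these $\nu_i$ with integer coefficients of size $O(1)$. So there is some $\epsilon=O(g^{-2})$ such that each $Rg^h\tau$ is within $\epsilon$ of an integer.

Write $R\tau=b+\xi$ with $b\in\mathbb{Z}$ and $|\xi|\leq\epsilon$. If $|g^h\xi|\leq\epsilon$ and $h+1<e$, then $|g^{h+1}\xi|<1/2$. Thus $g^{h+1}b$ is the integer nearest to $Rg^{h+1}\tau$, and so $|g^{h+1}\xi|\leq\epsilon$. By induction, $|g^{e-1}\xi|\leq\epsilon$.

For any of the $e$ lanes we obtain $\nu_ib=R\nu_i\tau-\nu_i\xi=RN_i+O(g^{-2})$. Both $\nu_ib$ and $RN_i$ are integers, so they are equal. As $\nu_i\equiv 1\pmod R$, it follows that $b$ is a positive multiple of $R$. Hence $\tau\geq1-\epsilon\geq 1-1/g$.
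\end{proof}

\begin{claim}\label{cl:run}
Let $t_1<t_2<t_3$ be exact times with $t_3-t_1<1-1/g$, and suppose that the rough times in $[t_1,t_3]$ have measure at most $1/g^{e+1}$. Then each item running at $t_2$ also runs at $t_1$ or at $t_3$.
\end{claim}
\begin{proof}
Cut $[0,C)$ into half-open intervals at all starting and completion times. The intervals that are not rough are called {\em spells}. Exactly one job of each lane runs in a spell. List the spells from the one containing $t_1$ to the one containing $t_3$. A {\em switch\/} is a pair of consecutive spells of this list. It {\em alters\/} lane $i$ if the symbols of lane $i$ differ in its two spells.

By Claim~\ref{cl:types}(i), the change of the symbols at a switch lies in the kernel of the matrix $(\lambda_ii^h)$, whose rows are indexed by $0\leq h<w$. Any $w$ columns of this matrix are linearly independent. So a switch alters either no lane, or more than $w$ lanes.

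Next we show that two distinct switches alter fewer than $e$ common lanes. Let $I\subseteq[t_1,t_3]$ be the interval between the first spell of the earlier switch and the second spell of the later one. Let $\tau>0$ be the total length of the spells in $I$. Suppose both switches alter lane $i$, and consider the $N_i\geq1$ jobs of this lane that run in some spell in $I$. None of them runs in both spells of either switch, so they lie entirely in $I$. They cover each spell in $I$ exactly once. They cover each rough time at most twice: among three intervals with a common point, one is contained in the union of the other two, and the corresponding job would share a spell with another job of its lane. Therefore
\[
0\leq N_i/\nu_i-\tau\leq 2/g^{e+1}.
\]
Since $\tau<1-1/g$, Claim~\ref{cl:sync} shows that this holds for fewer than $e$ lanes.

If $u$ switches each altered some lane, then together they would alter more than $uw-u^2e/2>s$ lanes by (\ref{eq:const}), which is impossible. So there are fewer than $u$ such switches. Hence fewer than $u^2e/2<D$ lanes are altered more than once.

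Now suppose that an item runs at $t_2$, but neither at $t_1$ nor at $t_3$. Then on more than $3D-2D=D$ lanes of its part, the symbol at $t_2$ differs from those at both $t_1$ and $t_3$. Each of these lanes is altered at least twice, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Call an exact time $t$ {\em tidy\/} if $[t-1,t+1]\subseteq[0,C)$, and within this interval the rough times have measure at most $1/g^{e+1}$ and the inexact times have measure at most $1/g$. By Markov's inequality, the times in $[0,C)$ that are not tidy have measure at most
\[
C/g^2+2+4C/g^5+2C/g=O(C/g).
\]

For an item $o$, let $S_o$ be the set of exact times at which it runs. The measure of $S_o$ is at most $1$. Suppose $S_o$ contains a tidy time $t$. Let $t^-$ be the supremum of the exact times in $[t-1,t]\setminus S_o$, or $t-1$ if there are none. Define $t^+$ symmetrically. If one of the two sets is empty, then $t^+-t^-\geq1$. Otherwise Claim~\ref{cl:run} gives $t^+-t^-\geq1-1/g$. So we can choose an open interval $J_o\subseteq(t^-,t^+)$ of length $1-1/g$. All its exact times belong to $S_o$, and they have measure at least $1-2/g$. Hence $S_o\setminus J_o$ has measure at most $2/g$.

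Delete these at most $3C$ sets $S_o\setminus J_o$ from the set of tidy times, and let $Z$ be the rest. Its measure is $C(1-O(1/g))>C(1-1/v)$. So some residue class modulo $1$ contains more than $C(1-1/v)$ times of $Z$. The triples running at these times are disjoint, because all times of $Z$ at which an item $o$ runs lie in $J_o$, which is shorter than $1$. Thus the answer is `yes'.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
If the answer is `yes', we give each of $C$ disjoint triples a unit interval, in which the jobs of each of its types run consecutively. This uses $s$ machines and has no overload. Suppose the answer is `no'. We have $n=C\sum_i\nu_i\leq g^{e(k+1)}$ and $a_{\max}p_{\max}\leq2g^7$. By Lemma~\ref{lem:sound} and (\ref{eq:Delta}),
\[
OPT>g^{ek-2}/2\geq a_{\max}\,p_{\max}\,g^{ek-10}\geq a_{\max}\,p_{\max}\,n^{(ek-10)/(e(k+1))}.
\]
The last exponent exceeds $1-1/(k+1)-\delta$ if $e$ is large enough.
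\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:makespan}]
Take the same jobs with $k=1$, $m=s$ and $e\geq\max\{10,19/(1-\gamma)\}$, and let $L$ be the capacity. A feasible schedule of makespan $C'\geq C$ has $\int_0^C|r(t)-L|\,dt=\int_C^{C'}r(t)\,dt\leq(C'-C)L$. If the answer is `no', Lemma~\ref{lem:sound} therefore gives $C'-C>v/(sg^8)$. If it is `yes', the optimal makespan is $C$. With $\varepsilon:=g^{-e-9}$, the supposed algorithm then exceeds $C$ by at most $vg^{-9}+O(g^{1-e+\gamma(e+9)})=O(vg^{-9})$. So it separates the two cases in polynomial time.
\end{proof}

\section{An algorithm for $P|p_j=1|\tilde Y_k$}\label{sec:unit}
In this section we prove Theorem~\ref{thm:unit}. Here and in Section~\ref{sec:gen} we divide the requirements and the limits by $a_{\max}>0$, so that $a_j\in[0,1]^k$. If $C\geq p_{sum}$, then it is optimal to run the jobs one after the other, because $L\geq0$ implies $f(\sum_j a_j-L)\geq\sum_jf(a_j-L)$ for any set of jobs. So we may assume $C\leq p_{sum}$.

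\subsection{Two tools and a linear program}
The Steinitz lemma, in the form of \citet{GS}, states that vectors of norm at most $1$ in $\mathbb{R}^k$ with sum zero can be ordered so that all partial sums have norm at most $k$. Their proof finds the order in polynomial time. Subtracting the mean from each vector gives the following.

\begin{lemma}\label{lem:steinitz}
Vectors in $[0,1]^k$ with mean $\bar a$ can be ordered in polynomial time so that, for all $c$, the sum of any $c$ consecutive vectors is within distance $2k$ of $c\bar a$.
\end{lemma}

The second tool is a standard variant of the theorem of \citet{BF}. Its short proof is in the Appendix.

\begin{lemma}\label{lem:bf}
Let $z$ be a rational vector, and let $A$ be a rational matrix in which the absolute values in each column add up to at most $d$. Suppose that some pairwise disjoint groups of coordinates of $z$ have integer sums. Then in polynomial time we can round each $z_i$ to $\lfloor z_i\rfloor$ or $\lceil z_i\rceil$ so that the sum of each group is unchanged, and each coordinate of $Az$ changes by at most $2d$.
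\end{lemma}

A {\em configuration\/} $K$ is a multiset of at most $m$ jobs. Let $K_j$ be the multiplicity of job $j$ in it, $|K|:=\sum_jK_j$, and $a(K):=\sum_jK_ja_j$. Allowing $K_j>1$ will be essential in Section~\ref{sec:gen}. The configuration LP is
\begin{equation}\label{eq:lp}
\min\Bigl\{\sum_Ky_Kf(a(K)-L)\ :\ \sum_Ky_K=C,\ \ \sum_Ky_KK_j=1\ \ \forall j,\ \ y\geq0\Bigr\}.
\end{equation}
Its optimum $LP$ is at most $OPT$. The rest of this section proves the following statement. Put $B:=n^{1-1/k}$ and $\Lambda:=\log_2(2nm)$.

\begin{prop}\label{prop:round}
Suppose that there are $n\geq1$ unit time jobs, $C\leq n\leq mC$, and all requirements are multiples of $1/G$ in $[0,1]$ for an integer $G$. Then a schedule of overload at most $LP+O(B\Lambda^4)$ can be found in time polynomial in $n$, $m$, $G$ and the size of $L$.
\end{prop}

To solve (\ref{eq:lp}), consider the acyclic graph whose nodes are the pairs (number of jobs, total requirement), and whose arcs add one job. It has at most $(m+1)(mG+1)^k$ nodes, and the configurations correspond to the paths from $(0,0)$. The cost of a path depends on its last node only. So (\ref{eq:lp}) can be written as a linear program of polynomial size in the arc flows. A path decomposition gives an optimal $y$ with polynomial support.

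\subsection{Cutting the configurations into pieces}
We call $y_K$ the {\em weight\/} of $K$, and we classify the configurations of positive weight as follows.
\begin{itemize}
\item $K$ is {\em crowded\/} if $|K|>n^{1/k}$. Since $\sum_Ky_K|K|=n$, the crowded configurations have total weight at most $B$.
\item $K$ is {\em critical\/} if it is not crowded, and $|a(K)_\rho-L_\rho|\leq2k$ for some $\rho$. Its class is $(N,\rho)$, where $\rho$ is the first such resource, and $N$ is the smallest element of $\{1,2,4,\ldots\}\cup\{m\}$ with $N\geq|K|$. Then $N\leq\min\{m,\,2n^{1/k},\,2|K|+1\}$.
\item Otherwise $K$ is {\em loose}. Its class is the sign vector of $a(K)-L$.
\end{itemize}
There are $O(\Lambda)$ critical and loose classes. In each of them we scale the weights down so that their sum drops to its integer part. The removed weight and the crowded configurations form one more class, the {\em reserve}. Now every class has an integer weight, and the weight of the reserve is $O(B+\Lambda)$. From here on, $y_K$ denotes the weight of $K$ within the class under discussion. The {\em LP requirement}, {\em LP size\/} and {\em LP cost\/} of a class are the weighted sums of $a(K)$, $|K|$ and $f(a(K)-L)$ over it.

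Let $K$ belong to the critical class $\kappa=(N,\rho)$. Add dummy jobs of requirement zero until it has $N$ jobs, and order them by Lemma~\ref{lem:steinitz}. Split this sequence recursively, cutting each segment of $c\geq2$ jobs into segments of $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$ jobs. The {\em kind\/} of a segment of size $c\geq2$ is $(\kappa,c)$. All single jobs, of whatever class, have one common kind, of size $1$. The {\em label\/} of a segment or job consists of its kind and its total requirement vector. At most two sizes occur at each depth of the recursion, so there are $O(\Lambda^2)$ kinds.

We define {\em pieces}. Each piece has a weight, {\em offers\/} at most one label, and {\em requests\/} at most two.
\begin{enumerate}[i)]
\item For each $K$ in a critical class, a {\em root\/} of weight $y_K$ requests the label of the whole sequence of $K$.
\item For each such $K$ and each of its segments of size at least $2$, a piece of weight $y_K$ offers the label of the segment and requests the labels of its two halves.
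\item For each job $j$ and each class $\kappa$ which is loose or the reserve, a piece of weight $\sum_{K\in\kappa}y_KK_j$ requests the label of $j$ on behalf of $\kappa$.
\item Each job is a piece of weight $1$ which offers its own label. One more piece offers the label of a dummy job. Its weight is the weighted number of dummy jobs added above.
\end{enumerate}
By construction, each label is offered and requested with the same total weight.

A {\em cube of level $\ell$\/} is a set $2^{-\ell}(b+[0,1)^k)$ with $b\in\mathbb{Z}^k$.

\begin{claim}\label{cl:slab}
For a kind of size $c$, the requests have total weight at most $4n/c$, and the vectors of the labels lie in $O(c^{k-1})$ cubes of level $0$.
\end{claim}
\begin{proof}
With the dummy jobs, the weighted number of jobs in critical configurations is at most $2n+C\leq3n$. This proves the claim for $c=1$. Now consider the kind $((N,\rho),c)$. Segments of equal size in one configuration are disjoint, which gives the bound on the weight. The vector $x$ of a segment lies in $[0,c]^k$, and
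\[
|x_\rho-cL_\rho/N|\leq|x_\rho-c\,a(K)_\rho/N|+(c/N)\,|a(K)_\rho-L_\rho|\leq4k .
\]
So $x$ lies in a fixed slab of this box, of thickness $8k$.
\end{proof}

\subsection{Rounding and reassembling the pieces}
Let $H:=\lceil\log_2n\rceil$. We apply Lemma~\ref{lem:bf} to the weights of the pieces. The roots of each critical class form a group. The rows of $A$ are the following linear forms.
\begin{enumerate}
\item[(R1)] For each kind, and each cube of level $0,\ldots,H$ that contains a vector of this kind: the offers minus the requests of this kind in the cube.
\item[(R2)] For each kind: the number of its requests.
\item[(R3)] For each loose class: the number of its requests, and the $k$ coordinates of their total vector.
\item[(R4)] For each critical class, with a fixed member $K_0$: the $k+1$ forms whose coefficients at the root of $K$ are the coordinates of $(a(K)-a(K_0))/B$, and $(f(a(K)-L)-f(a(K_0)-L))/B$.
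\end{enumerate}
The coefficients in (R4) are $O(1)$. Indeed, $\|a(K)-a(K_0)\|$ is at most $4$ if $k=1$, and at most $n^{1/k}\leq B$ if $k\geq2$. So the lemma applies with $d=O(\Lambda)$.

\medskip
\textbf{Algorithm $\mathbf{A}$}
\begin{enumerate}
\item Solve (\ref{eq:lp}), and form the classes and the pieces.
\item Round the weights by Lemma~\ref{lem:bf}. Take as many copies of each piece as its rounded weight. Below, pieces and roots mean these copies.
\item For each kind, for $\ell=H,H-1,\ldots,0$, and in each cube of level $\ell$, pair as many as possible of the still unpaired offers with still unpaired requests.\label{st:match}
\item From each root, follow its request to the piece offering for it, then follow the requests of that piece, and so on, down to single jobs. The root is {\em complete\/} if no unpaired request is met. Give each complete root one period, holding the jobs reached.\label{st:roots}
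\item Form a {\em pool\/} for each loose class. It has as many periods as the weight of the class, and it holds the jobs paired with the requests of the class. The {\em reserve pool\/} gets all the remaining periods and jobs, including dummy jobs.\label{st:pools}
\item For each pool, let $C'$ be its number of periods. Set jobs aside or add dummy jobs so that it has exactly $mC'$ jobs. Order them by Lemma~\ref{lem:steinitz}, and put consecutive groups of $m$ jobs into its periods.\label{st:spread}
\item Delete the dummy jobs, and put the jobs set aside into arbitrary free places.\label{st:last}
\end{enumerate}

In Step~\ref{st:roots} the sizes decrease along requests, so the process stops. Each piece has at most one offer, so it is reached at most once. A complete root of class $(N,\rho)$ collects exactly $N\leq m$ jobs. Step~\ref{st:last} is possible because $n\leq mC$. Hence the algorithm returns a feasible schedule, and it runs in polynomial time.

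Step~\ref{st:match} is the hierarchical matching familiar from the transportation of random points, cf.~\citet{AKT}. The {\em defect\/} of a pair is the distance between its offered and requested vectors.

\begin{lemma}\label{lem:match}
The total defect is $O(B\Lambda^4)$, and $O(B\Lambda^3)$ requests remain unpaired.
\end{lemma}
\begin{proof}
Fix a kind of size $c\leq2n^{1/k}$. By (R2) and Claim~\ref{cl:slab}, it has at most $4n/c+2d=O(dn/c)$ requests. After level $\ell$ has been processed, the number of unpaired offers and requests in a cube of this level equals the absolute difference between all its offers and requests. By (R1), this is at most $2d$. So $O(dc^{k-1})=O(dB)$ requests remain at the end.

For the same reason, the number of pairs formed at a level $\ell<H$ is at most
\[
O(d)\min\{c^{k-1}2^{k\ell},\,n/c\}\leq O(d)\,(c^{k-1}2^{k\ell})^{1/k}\,(n/c)^{1-1/k}=O(d\,2^\ell B).
\]
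Each of them has defect at most $2^{-\ell}$. The pairs of level $H$ have total defect $O(dn2^{-H})=O(d)$. Summing over $O(\Lambda)$ levels and $O(\Lambda^2)$ kinds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Call two numbers or vectors {\em close\/} if they differ by $O(B\Lambda^4)$. The {\em nominal\/} requirement and cost of a root of $K$ are $a(K)$ and $f(a(K)-L)$. The number of roots of each critical class equals its weight. So by (R4), the total nominal requirement and cost of all roots are close to the total LP requirement and LP cost of the critical classes.

{\em Complete roots.} The vector offered by a piece of type ii) is the sum of the two vectors it requests. So the requirement collected by a complete root differs from its nominal requirement by at most the sum of the defects met. By Lemma~\ref{lem:match}, the total requirement and the total overload of these periods are close to their nominal values.

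{\em The contents of the pools.} By (R3) and Lemma~\ref{lem:match}, the requirement and the number of jobs of a loose pool in Step~\ref{st:pools} are close to the LP requirement and LP size of its class.

Let $\mathcal{I}$ be the set of incomplete roots. An unpaired request is met from at most one root, so $|\mathcal{I}|=O(B\Lambda^3)$. The number $C_0$ of periods of the reserve pool is the weight of the reserve plus $|\mathcal{I}|$, thus $C_0=O(B\Lambda^3)$. The LP requirements of all classes add up to $\sum_ja_j$. Subtracting what the complete roots and the loose pools receive, we find that the requirement of the reserve pool is close to
\begin{equation}\label{eq:reserve}
(\text{LP requirement of the reserve})+(\text{nominal requirement of }\mathcal{I}).
\end{equation}
We count the jobs in the same way. Up to the rounding of the dummy piece, the number of all jobs, dummies included, is the sum of $N$ over all roots plus the LP sizes of the loose classes and the reserve. So the number of jobs in the reserve pool is close to the LP size of the reserve plus the sum of $N$ over $\mathcal{I}$, and this quantity is at most $mC_0$. The LP size of a loose class is at most $m$ times its weight.

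Consequently, Step~\ref{st:spread} sets aside only $O(B\Lambda^4)$ jobs. The above estimates of the requirements remain valid after this, and Step~\ref{st:last} costs $O(B\Lambda^4)$.

{\em The overload of a loose pool.} Let the pool have $C'\geq1$ periods, and let $\bar x$ be the weighted mean of $a(K)-L$ over its class. Each coordinate of $\bar x$ has the sign prescribed by the class, and absolute value greater than $2k$. By Lemma~\ref{lem:steinitz}, in period $t$ of the pool
\[
r(t)-L=\bar x+x_t+\xi/C',\qquad\text{where }\ \|x_t\|\leq2k,\quad\sum_tx_t=0,\quad\|\xi\|=O(B\Lambda^4).
\]
The vectors $\bar x+x_t$ lie in the closed orthant of the class, where $f$ is linear. So the overload of the pool is at most $C'f(\bar x)+k\|\xi\|$. Here $C'f(\bar x)$ is the LP cost of the class, and there are at most $2^k$ loose classes.

{\em The overload of the reserve pool.} Let $x$ be its total requirement. By Lemma~\ref{lem:steinitz} and homogeneity, its overload is at most $f(x-C_0L)+2k^2C_0$. By (\ref{eq:reserve}) and subadditivity, this is at most the LP cost of the reserve, plus the nominal cost of $\mathcal{I}$, plus $O(B\Lambda^4)$.

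In the sum of these bounds, the nominal cost of every root appears once. So the overload of the schedule is at most $LP+O(B\Lambda^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
We may assume $m\leq n$ and $C\leq n$. Round the requirements down to multiples of $1/n$. This changes the overload of any schedule by at most $k$. Now apply Proposition~\ref{prop:round} with $G=n$.
\end{proof}

\section{An algorithm for $P||\tilde Y_k$}\label{sec:gen}
In this section we prove Theorem~\ref{thm:gen}. Write $p:=p_{\max}$ and $G:=\lceil n^{1/(k+1)}\rceil$. We have to achieve error $O(pG^k\log^4n)$. We use one of two algorithms, depending on the length of the horizon.

\subsection{The case $C\leq Gp$}
Here we round a time-indexed linear program.

\begin{lemma}\label{lem:short}
If $C\leq Gp$, then error $O(pG\log^2n)$ can be achieved, under the assumptions and within the running times of Theorem~\ref{thm:gen}.
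\end{lemma}
\begin{proof}
First let $m\geq n$, and put $\eta:=\lceil p/n\rceil$. We allow job $j$ to start only at the multiples of $\eta$ in $[0,C-p_j]$. When computing the usage, we round $p_j$ down to a multiple of $\eta$. Each of these two changes affects the overload by at most $kn(\eta-1)\leq kp$. The usage is now constant on each of at most $Gn$ slots of length $\eta$.

Let $z_{jt}\geq0$ be the fraction of job $j$ starting at $t$, with $\sum_tz_{jt}=1$. Minimizing the overload of the fractional usage is a linear program, and we take an optimal $z$. Write the interval belonging to each pair $(j,t)$ as a disjoint union of $O(\log n)$ dyadic intervals of slots. For each dyadic interval and resource $\rho$, form a row with coefficient $a_{j\rho}$ at the pairs $(j,t)$ whose decomposition contains this interval. Apply Lemma~\ref{lem:bf} with one group for each job, and $d=O(\log n)$. The usage in a slot is the sum of $O(\log n)$ rows, so it changes by $O(\log^2n)$. Hence the overload grows by $O(C\log^2n)$.

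Now let $m<n$ and $p_{sum}\leq mC/2$. Take $\eta:=1$, and add the constraints that at most $m$ jobs run in each slot. In the rounding, treat the machines as one more resource. The result can be executed on $m+O(\log^2n)$ machines. As long as more than $m$ machines are used, the two least loaded ones have total processing time at most $2p_{sum}/(m+1)<C$. We put all their jobs on a single machine, at a cost of at most $kC$. After $O(\log^2n)$ such steps the schedule is feasible.
\end{proof}

\subsection{The case $C>Gp$}
If $m\geq n$, then we may replace $m$ by $2n$. So in both cases of Theorem~\ref{thm:gen} we have $m\leq2n$ and $p_{sum}\leq mC/2$. Recall that $C\leq p_{sum}$. Let
\[
C':=\lfloor C/(Gp)\rfloor,\qquad T:=C/C',\qquad n':=\lfloor p_{sum}/T\rfloor .
\]
Then $Gp\leq T\leq2Gp$, $\ 1\leq C'\leq n'\leq n/G\leq G^k$, and $n'\leq mC'/2$.

\medskip
\textbf{Algorithm $\mathbf{B}$}
\begin{enumerate}
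\item Round the requirements down to multiples of $1/G$. Order the jobs along a Hamiltonian path of the grid graph on $\{0,1/G,\ldots,1\}^k$, and lay them end to end on a {\em tape\/} $[0,p_{sum})$.
\item Cut the tape at $T,2T,\ldots,n'T$. The $n'$ intervals of length $T$ are the {\em bundles}, and the rest is the {\em remainder}. The vector of a bundle is the rounded vector at its left endpoint.
\item Regard the bundles as unit time jobs, and schedule them on $m$ machines in $C'$ periods by Algorithm~$A$. Stretch each period to length $T$.\label{st:bundles}
\item Each job contained in a bundle runs at its position within the bundle. Each job that was cut gets a free machine in some period. The jobs contained in the remainder together get one more such place.\label{st:cut}
\item Round all starting times down to integers.
\end{enumerate}
After Step~\ref{st:bundles}, there are $mC'-n'\geq mC'/2\geq p_{sum}/T$ free pairs of a machine and a period. So there are at least $n'$ of them, and at least $n'+1$ if the remainder is not empty. Thus Step~\ref{st:cut} is possible. The last step keeps the schedule feasible, because the processing times are integers.

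\begin{lemma}\label{lem:long}
Algorithm~$B$ runs in polynomial time and has error $O(pG^k\log^4n)$.
\end{lemma}
\begin{proof}
For a position $x$ on the tape, let $a(x)$ be the original vector of the job at $x$. Let $\bar a(x)$ be the vector of the bundle at $x$, or zero in the remainder. Along the tape, the rounded vectors have total variation at most $(G+1)^k/G$. Therefore
\[
\int_0^{p_{sum}}\|a(x)-\bar a(x)\|\,dx\leq\frac{p_{sum}}{G}+T\,\frac{(G+1)^k}{G}+T=O(pG^k).
\]
So the overload of any schedule changes by $O(pG^k)$ if each position $x$ is charged $\bar a(x)$ instead of $a(x)$. We call the result the modified overload.

Take an optimal schedule. At each time, at most $m$ positions of the tape are being processed. Their bundles form a multiset, that is, a configuration of the bundle instance. Let $y_K$ be the total time during which this multiset is $K$, divided by $T$. The weights add up to $C'$, and each bundle is covered exactly once, since its length is $T$. So $y$ is feasible for (\ref{eq:lp}). Its cost, multiplied by $T$, is the modified overload of the optimal schedule. By Proposition~\ref{prop:round}, the stretched schedule of Step~\ref{st:bundles} is found in polynomial time, and its overload is at most
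\[
OPT+O(pG^k)+O\bigl(T\,(n')^{1-1/k}\log^4n\bigr)=OPT+O(pG^k\log^4n).
\]

The last two steps move at most $n'$ cut jobs. They also shift the other jobs of each bundle by a common amount smaller than $1\leq p$, because these jobs start at integer positions of the tape. Such a shift changes the modified usage only at the two ends of the shifted block. The remainder does not contribute to the modified usage. So the modified overload grows by $O(n'p)=O(pG^k)$. Returning to the original vectors costs another $O(pG^k)$.
\end{proof}

\subsection{The combined method}
\begin{proof}[Proof of Theorem~\ref{thm:gen}]
If $C\geq p_{sum}$, we run the jobs one after the other. Otherwise we use Lemma~\ref{lem:short} if $C\leq Gp$, and Lemma~\ref{lem:long} if $C>Gp$. Since $G\leq G^k=O(n^{1-1/(k+1)})$, the error is as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Let $\theta>\theta^*$ and $\varepsilon>0$. If $n$ exceeds a constant depending on $k$, $\theta$ and $\varepsilon$, then the errors of Theorems~\ref{thm:unit} and~\ref{thm:gen} are at most $\varepsilon$ times the shift. For bounded $n$ we solve the problem exactly. With unit time jobs we may assume $C\leq n$, and we try all schedules. With arbitrary processing times we try all orders of the $2n$ starting and completion times. For a fixed order the overload is linear in the starting times. These are subject to difference constraints with integer data, so the linear program has an integer optimum.

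Now let $0\leq\theta<\theta^*$, and choose $0<\delta<\theta^*-\theta$. If $OPT=0$, then a constant factor approximation algorithm returns overload $O(a_{\max}p_{\max}n^\theta)$. For large $n$ it separates the two cases of Theorem~\ref{thm:hard}.
\end{proof}

\section{Final remark}
We have determined the exponent of the additive error for leveling a fixed number of resources with a common deadline, but several questions remain. Our upper and lower bounds leave a subpolynomial factor open. For one resource and unit time jobs, which is the late work problem of \citet{GK}, we do not know whether error $O(a_{\max})$ is achievable. For arbitrary processing times on a limited number of machines, it would be good to remove the dependence of the running time on $C$, and to relax the assumption $p_{sum}\leq mC/2$.

\section{Appendix}
\begin{proof}[Proof of Claim~\ref{cl:types}]
(i) Every requirement is $g^{e+6}(1+O(1/g))$, so the multiset has exactly $s$ members. Then $r_1-L_1=g^{e+4}\sum\alpha+\sum\beta_1$, where $|\sum\beta_1|<g^{e+4}/2$. Hence the integer $\sum\alpha$ is zero, and the multiset passes (T1) and (T2). The tests (T1) say that each lane occurs once, and the tests (T2) are the stated equations.

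(ii) Let $r=L$. By the proof of (i), the multiset has $s$ members and passes $\alpha$. So it passes every $\beta_\rho$ as well. Let $(i,y_i,x_i)$ be its member of lane $i$. For each $\rho$, the tests (T3) give
\[
\sum_{i<s}y_i^\rho=(s-1)y_s^\rho\qquad\text{and}\qquad\sum_{i<s}\|y_i^\rho\|_2^2=(s-1)\|y_s^\rho\|_2^2 .
\]
Thus $\sum_{i<s}\|y_i^\rho-y_s^\rho\|_2^2=0$, so all the $y_i$ are equal. By (T4), $x_i$ is constant on each part. By (T5), the three items form a triple.

Conversely, the types of a triple clearly pass (T1), (T3), (T4) and (T5). For a fixed item with polynomial $\phi$, the sum of $\lambda_ii^h\phi(i)$ over the lanes of its part is, up to sign, a finite difference of order $3D-1$. The polynomial $i^h\phi(i)$ has degree at most $w+D-2<3D-1$, so this sum is zero. Hence (T2) is passed too, and $r=L$.

(iii) There are $sC$ types, so it suffices to show that the set of all types passes every test. It passes (T1) because each lane has $C$ types, and it passes (T2) item by item. It passes (T3) because each $y$ occurs $v$ times in each lane and $\sum_i\mu_i=0$. It passes (T4) because the lanes of a part have the same items. It passes (T5) because the sum of $X_1\cup X_2$ equals that of $X_3$.
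\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bf}]
Let $F$ be the set of the currently non-integral coordinates, and suppose $F\neq\emptyset$. A group that meets $F$ has at least two coordinates in $F$, so there are at most $|F|/2$ such groups. Call a row {\em active\/} if the absolute values of its entries in $F$ add up to more than $2d$. There are fewer than $|F|/2$ active rows. So there is a nonzero vector, supported on $F$, along which all group sums and all active rows are constant. Move along it until a coordinate of $F$ becomes integral, and repeat. This is the usual polynomial time passage to a vertex of a polytope. A row does not change while it is active. Afterwards it changes by at most $2d$, since each remaining coordinate moves by less than $1$.
\end{proof}

\end{document}
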